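# Recovering Conditional Independence From the Functional Additive Correlation Operator Under Unknown Transformations of the Vertices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The functional additive precision operator of Li and Solea (2018) is built from kernels on single vertices, and its zeros encode additive conditional independence. We ask whether the same ingredients determine the ordinary conditional independence graph when each vertex is an arbitrary, unknown, one-to-one transformation of a Gaussian random function. The additive precision operator generically gives a different graph, which joins any two vertices on a common cycle. We remove this discrepancy in closed form. A matrix of third moments of the nonlinear canonical variates has eigenvalue $2^k-2$ on Hermite polynomials of degree $k$, so its null space consists of the hidden Gaussian scores. The resulting estimator needs no densities, eigenvalue gaps, or iterative optimization, and it is consistent under all injective Borel transformations. When finitely many detectable and moderately smooth scores carry the dependence, it behaves as if the transformations were known. This gives a chi-squared test for each edge, and the rate $(\log p/n)^{1/2}$ for graphs of bounded degree.

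**KEYWORDS:** Additive conditional independence; Canonical correlation; Gaussian copula; Precision operator; Reproducing kernel Hilbert space; Wiener chaos

## 1. Introduction

Networks of random functions are usually observed through a distortion. In fMRI, for example, the signal from a brain region is a nonlinear filter of its neural activity, and the filter varies between regions. A one-to-one distortion of each vertex preserves conditional independence (CI). It does not preserve the Gaussian assumption underlying the functional graphical model of Qiao, Guo, and James (2019).

Copula models allow distortions of a prescribed form. For scalar vertices and monotone transformations, the graph can be estimated at the Gaussian rate (Liu et al. 2012; Xue and Zou 2012). Solea and Li (2022) transformed each Karhunen–Loève coefficient of a random function separately. Zhang, Li, and Xue (2024) transformed vector-valued vertices by gradients of convex functions. In each case the restriction lets one read the transformation from a marginal distribution. An unrestricted transformation must be learned from the dependence between vertices. Kim and Li (2026) gave a model-free approach through dimension reduction, leaving its asymptotic theory open.

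Li and Solea (2018) took another route. Following Li, Chun, and Zhao (2014), they replaced CI by additive conditional independence (ACI). They estimated a functional additive correlation operator (FACO), whose inverse, the functional additive precision operator (FAPO), encodes ACI. Their Theorem 1 shows that ACI implies CI under a Gaussian copula. It gives the converse when the second-level Hilbert spaces are exactly the spans of the Gaussian scores, but these spaces are unknown.

We show that the relevant part of these spaces can be computed from the singular functions of FACO, for any one-to-one transformations. Since Lancaster (1957) it has been known that these singular functions are Hermite polynomials in the scores. The difficulty is to tell which ones have degree one. Han, Matthes, and Shen (2025, 2026) proved identification by nonlinear canonical correlation analysis in finite dimensions, under a spectral separation that places all linear terms above all nonlinear ones. Separation necessarily fails for compact operators of infinite rank, and we do not assume it.

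Several related ideas should be credited. Products of leading eigenfunctions have been removed sequentially (Sprekeler, Zito, and Wiskott 2014) and detected by searching over triples (Zhang, Moscovich, and Singer 2021). When densities exist, one can instead use the interaction terms of log densities, as Morioka and Hyvärinen (2024) did for grouped variables. Our identity is a statistical form of the fact that the Hopf square acts by $2^k$ on products of $k$ primitive elements (see Diaconis, Pang, and Ram 2014). What we add is an exact formula in observable moments, valid with tied singular values and without densities, together with a stability bound strong enough for oracle inference.

Section 2 introduces the model and finds the graph of FAPO. Section 3 constructs the new operator and its estimator. Sections 4 and 5 treat convergence and inference, and Section 6 concludes. Proofs are in the Appendix.

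## 2. Vertexwise Gaussian Models and Additive Conditional Independence

### 2.1. The Additive Correlation Operator

Let $X=(X^1,\ldots,X^p)$, where $X^i$ takes values in a separable Hilbert space $\mathcal H_i$. Its CI graph has edge set $\mathrm E$, with $(i,j)\notin\mathrm E$ iff $X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}$. Let $\mathfrak L_i$ be the space of centered square-integrable functions of $X^i$. Let $\mathfrak M_i$ be the reproducing kernel Hilbert space of a continuous kernel $\kappa_i$ on $\mathcal H_i$, and let $\Sigma_{ij}:\mathfrak M_j\to\mathfrak M_i$ be the covariance operators.

**Assumption 1.** $\kappa_i(x,x)\le1$, $\ker\Sigma_{ii}=\{0\}$, and the centered members of $\mathfrak M_i$ are dense in $\mathfrak L_i$.

The second condition is the normalization of Li and Solea (2018). The other two hold for their Gaussian radial kernel, which is characteristic (Wynne and Duncan 2022).

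The map $\Sigma_{ii}^{1/2}\phi\mapsto\phi-E\phi(X^i)$ extends to a unitary operator from $\mathfrak M_i$ onto $\mathfrak L_i$. Under this identification FACO is $C=\{C_{ij}\}$, where
$$C_{ij}g=E[g(X^j)\mid X^i].$$
FAPO is $\Theta=C^{-1}$, and the ACI graph has edge set $\mathrm E_A=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$.

### 2.2. The Model

**Definition 1.** $X$ is *vertexwise Gaussian* if there are closed subspaces $\mathfrak F_i\subseteq\mathfrak L_i$ such that the members of $\mathfrak F_1,\ldots,\mathfrak F_p$ are jointly Gaussian and $\mathfrak F_i$ generates $\sigma(X^i)$ up to null sets. Members of $\mathfrak F_i$ are called *scores*.

This holds whenever $X^i=T_i(Z^i)$, where $(Z^1,\ldots,Z^p)$ is Gaussian and each $T_i$ is a Borel injection. It therefore covers all the copula models above. Let $R_{ij}:\mathfrak F_j\to\mathfrak F_i$ be the restriction of $C_{ij}$, and let $R=\{R_{ij}\}$.

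**Assumption 2.** $X$ is vertexwise Gaussian, $R_{ij}$ is compact for $i\ne j$, and $R\ge(1-\rho)I$ for some $0<\rho<1$.

Then $\|R_{ij}\|\le\rho$ for $i\neq j$. By Gaussian conditioning, $(i,j)\notin\mathrm E$ iff $(R^{-1})_{ij}=0$. The next lemma is classical (Janson 1997, Chapters 2–5). The symbol $\odot$ denotes the symmetric tensor product.

**Lemma 1.** For a vertexwise Gaussian $X$,
$$\mathfrak L_i=\bigoplus_{k\ge1}\mathfrak F_i^{\odot k},\qquad C_{ij}=\bigoplus_{k\ge1}R_{ij}^{\odot k},$$
where $\mathfrak F_i^{\odot k}$ is identified with the closed span of the Hermite polynomials of degree $k$ in the scores. A polynomial $v$ of degree at most $k$ in the scores satisfies $\|v\|_s\le(s-1)^{k/2}\|v\|_2$ for $s\ge2$.

In particular $C_{ij}$ is compact for $i\neq j$, which is Assumption 3 of Li and Solea (2018).

### 2.3. The Graph of the Additive Precision Operator

Let $\bar{\mathrm E}$ consist of the pairs that are adjacent in $\mathrm E$ or lie on a common cycle. Fix a graph and a nonzero separable Hilbert space for each vertex. Let $\mathcal P$ be the set of positive invertible operator matrices $\Psi$ with identity diagonal blocks, compact blocks on the edges, and zero blocks elsewhere. Each $\Psi\in\mathcal P$ defines a Gaussian model with score covariance $\Psi^{-1}$.

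**Proposition 1.** Under Assumption 2, $C\ge(1-\rho)I$ and $\mathrm E\subseteq\mathrm E_A\subseteq\bar{\mathrm E}$. Moreover, $\mathrm E_A=\bar{\mathrm E}$ on a norm-open dense subset of $\mathcal P$.

The first inclusion extends Theorem 1 of Li and Solea (2018). The second parallels a result of Loh and Wainwright (2013) for discrete variables. By the last assertion, the ACI graph of a generic Gaussian model on a cycle, a rectangular grid, or a band graph of width two is complete.

## 3. Latent Precision Operator and Its Estimation

### 3.1. Population-Level Definition

Fix $i\ne j$. Let $s_1\ge s_2\ge\cdots$ be the positive singular values of $C_{ij}$, and let $f_1,f_2,\ldots\in\mathfrak L_i$ be any corresponding orthonormal left singular functions. Define
$$w_{abc}=E(f_af_bf_c)\,1\{s_as_b\ge s_1s_c\},\qquad D_{cc'}=\sum_{a,b}w_{abc}w_{abc'}.\tag{1}$$
The sum is finite, because the indicator forces $s_a,s_b\ge s_c$. Let $\Pi_i$ be the projection of $\mathfrak L_i$ onto $\mathfrak F_i$.

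**Theorem 1.** Under Assumption 2, $D$ is the matrix, in the basis $\{f_a\}$, of the operator that multiplies $\mathfrak F_i^{\odot k}\cap\overline{\rm ran}\,C_{ij}$ by $2^k-2$. Hence its null space is $\overline{\rm ran}\,R_{ij}$, and the projection $\Pi_{ij}$ onto this null space satisfies
$$\Pi_{ij}C_{ij}=\Pi_iC_{ij}=R_{ij}\oplus0.$$

For example, let the scores $\xi_1,\xi_2$ have canonical correlations $0.8$ and $0.64$. Both $\xi_2$ and $(\xi_1^2-1)/\sqrt2$ have singular value $0.64$, so a singular value decomposition returns arbitrary rotations of the two. The matrix $D$ separates them, with eigenvalues $0$ and $2$. This gap is the same for every model, which is why the construction is stable.

**Definition 2.** Let $B_{ii}=I$ and $B_{ij}=\Pi_{ij}C_{ij}$ for $i\ne j$. The *latent precision operator* is $\Omega=B^{-1}$.

The definition does not refer to the scores or the transformations. Theorem 1 gives $B=R\oplus I$, and hence the following.

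**Corollary 1.** Under Assumption 2, $X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}$ iff $\Omega_{ij}=0$.

This includes operators $R_{ij}$ that are not Hilbert–Schmidt. For these, the law of $(X^i,X^j)$ is singular with respect to the product of its marginals, so there is no density ratio to work with.

### 3.2. What Inner Products Alone Determine

Formula (1) multiplies functions, whereas ACI uses only their inner products. In principle, the inner products already determine the CI graph.

**Theorem 2.** Let $X$ and $X'$ satisfy Assumption 2. Suppose $C'_{ij}=U_iC_{ij}U_j^*$ for unitary operators $U_i:\mathfrak L_i\to\mathfrak L_i'$. Then $\|\Omega_{ij}\|=\|\Omega'_{ij}\|$ for all $i\ne j$, so the CI graphs agree. If compactness is removed from Assumption 2, the CI graphs can differ, even for Gaussian $X,X'$ with $p=4$.

### 3.3. Estimation

Take two independent samples of size $n\ge2$, and constants $0<\epsilon\le1$, $0<\tau\le1/2$, and $t\ge1$. Write $[y]_t$ for $y$ clipped to $[-t,t]$.

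1. From the first sample, compute the estimator of Li and Solea (2018),
$$\hat C_{ij}=(\hat\Sigma_{ii}+\epsilon I)^{-1/2}\hat\Sigma_{ij}(\hat\Sigma_{jj}+\epsilon I)^{-1/2}.$$
For $u\in\mathfrak M_i$, let $\hat f[u]$ be the function $(\hat\Sigma_{ii}+\epsilon I)^{-1/2}u$ minus its first-sample mean.
2. For each $i\ne j$, retain the singular values $\hat s_a\ge\tau$ of $\hat C_{ij}$ and their left singular vectors $\hat u_a$. Put $\hat f_a=\hat f[\hat u_a]$.
3. Form $\hat w$ and $\hat D$ by (1), using the $\hat s_a$ and the second-sample means $\hat\mu_{abc}$ of $[\hat f_a]_t[\hat f_b]_t[\hat f_c]_t$.
4. Regard $\hat D$ as an operator on ${\rm span}\{\hat u_a\}$. Let $\hat\Pi_{ij}$ project onto its eigenvectors with eigenvalues at most $1$.
5. Put $\hat B_{ii}=I$, and $\hat B_{ij}=\hat B_{ji}^*=\hat\Pi_{ij}\hat C_{ij}$ for $i<j$. Let $\hat\Omega=\hat B^{-1}$ and $\hat{\mathrm E}=\{(i,j):i\neq j,\ \|\hat\Omega_{ij}\|>\theta\}$.

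## 4. Consistency and Convergence Rate

Let $\mathfrak V_{ij}$ be the span of the left singular functions of $C_{ij}$ with singular values at least $\tau/2$. Let $P_{ij}$ be the projection onto it, and let $m=\max\{1,\max_{i\neq j}\dim\mathfrak V_{ij}\}$. Define the approximation error $h$ and the effective dimension $N$ by
$$h^2=\max_{i\ne j}\sup_{v\in\mathfrak V_{ij},\,\|v\|\le1}\ \inf_{\phi\in\mathfrak M_i}\{{\rm var}(v-\phi)+\epsilon\|\phi\|_{\mathfrak M_i}^2\},\qquad N=\max_i{\rm tr}\{\Sigma_{ii}(\Sigma_{ii}+\epsilon I)^{-1}\}.$$
Always $N\le1/\epsilon$. For a fixed model and fixed $\tau$, $h\to0$ as $\epsilon\to0$. We use $h$ in place of Assumption 4 of Li and Solea (2018), which would put Gaussian scores in a space of bounded functions.

Fix $q\ge2$, which enters only the analysis, and put
$$\ell=\log(np),\quad \nu=1+N^{1-1/q}\epsilon^{-1/q},\quad \eta=h+(\nu\ell/n)^{1/2},\quad \zeta=t^3\eta+t^{-q}.$$
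We write $x\lesssim y$ if $x\le(m/\tau)^Ky$, where $K$ depends only on $\rho$ and $q$. The next two results require, for a sufficiently large such $K$,
$$(m/\tau)^K\big[\zeta+\{\ell/(n\epsilon)\}^{1/2}\big]\le1.\tag{2}$$

**Lemma 2.** Suppose Assumptions 1 and 2 and (2) hold. With probability at least $1-1/(2n)$, there are unitary operators $O_i:\mathfrak M_i\to\mathfrak L_i$ such that, for all $i\ne j$, with $\tilde C_{ij}=O_i\hat C_{ij}O_j^*$,

1. $\|\tilde C_{ij}-P_{ij}C_{ij}\|\le3\tau/4$;
2. $\|(\tilde C_{ij}-C_{ij})P_{ji}\|\lesssim\eta$;
3. $\|\hat f[u]-O_iu\|_2\lesssim\eta\|u\|+\|(I-P_{ij})O_iu\|$ for all $u\in\mathfrak M_i$.

**Theorem 3.** Under the same conditions, with probability at least $1-1/n$,
$$\max_{i\ne j}\|O_i\hat B_{ij}O_j^*-B_{ij}\|\le2\tau+(m/\tau)^K\zeta.$$

No spacing between singular values is required, even at the cutoff $\tau$. The number of vertices enters only through $\ell$.

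**Corollary 2.** Let a fixed $X$ satisfy Assumptions 1 and 2.

1. Let $\epsilon\to0$, $n\epsilon/\log n\to\infty$, and $0<\theta<\min_{(i,j)\in\mathrm E}\|\Omega_{ij}\|$. For every sufficiently small fixed $\tau$, and then every sufficiently large fixed $t$, $P(\hat{\mathrm E}=\mathrm E)\to1$.
2. Suppose $m=O(\tau^{-A})$ and $h=O(\tau^{-A}\epsilon^{\beta_0})$ for some $A,\beta_0>0$. With $\epsilon,\tau,t$ suitable powers of $n$, $\max_{i\ne j}\big|\|\hat\Omega_{ij}\|-\|\Omega_{ij}\|\big|=O_P(n^{-c})$ for some $c>0$.

Part 1 assumes no regularity of the transformations.

## 5. Oracle Inference

The space $\mathfrak A_i=\overline{\rm span}\bigcup_{j\ne i}{\rm ran}\,R_{ij}$ contains all the scores through which $X^i$ depends on other vertices. In this section $p$ and the distribution may vary with $n$, while $\rho,\tau,q$, and $r$ are fixed.

**Assumption 3.** $r_i=\dim\mathfrak A_i\le r$, and every unit $f\in\mathfrak A_i$ satisfies $\|R_{ji}f\|\ge5\tau$ for some $j\ne i$.

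Thus each relevant score is appreciably correlated with at least one other vertex. Individual edges may be arbitrarily weak, the curves may be infinite-dimensional, and the $r_i$ are unknown. We add two steps to the procedure.

6. At vertex $i$, call $\hat\Pi_{ij}u$ a *candidate* if $j\ne i$, $\|u\|\le1$, and $u$ lies in the span of the left singular vectors of $\hat C_{ij}$ with $\hat s_a\ge3\tau$. While some candidate is at distance more than $\tau$ from the span of those already selected, select one. Orthonormalize the selected vectors.
7. Apply $\hat f[\cdot]$ to these vectors and clip at $4\sqrt\ell$, obtaining a vector $\hat Y^i$ of estimated scores. Let $\hat S$ be the covariance matrix of $(\hat Y^1,\ldots,\hat Y^p)$ in a third independent sample, of size $n_1\in[n,n^2]$.

Let $Y^i$ be an orthonormal basis of $\mathfrak A_i$. The vector $(Y^1,\ldots,Y^p)$ is Gaussian and has the same CI graph as $X$. Let $S$ be its unobservable covariance matrix in the third sample.

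**Theorem 4.** Suppose Assumptions 1 through 3 hold, $\zeta\to0$, and $\ell/(n\epsilon)\to0$. With probability tending to one, $\hat Y^i$ has dimension $r_i$ for every $i$. Moreover, there are invertible matrices $M_i$, not depending on the third sample, such that
$$\max_{i,j}\|M_i\hat S_{ij}M_j^{\mathsf T}-S_{ij}\|=O_P(\zeta^2+\ell^2/n_1).\tag{3}$$

The error in the scores enters only through its square. The $M_i$ are changes of basis, which do not affect partial canonical correlations.

**Corollary 3.** Suppose Assumptions 1 through 3 hold, $\log p\le n^{o(1)}$, $h=O(\epsilon^{\beta_0})$, and $N=O(\epsilon^{-\alpha_0})$, where $\alpha_0>0$ and
$$\beta_0>\max\{1/4,\alpha_0/2\}.\tag{4}$$
Take $\epsilon=n^{-x}$ with $1/(4\beta_0)<x<\min\{1,1/(2\alpha_0)\}$. Take $t=n^y$ with $y>0$ sufficiently small, and $n_1=\lceil n\log n\rceil$. Then the left side of (3) is $o_P(n_1^{-1/2})$, and the following hold.

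1. Let the distribution be fixed, and let negative subscripts denote deleted blocks. If $X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}$, then
$$n_1\log\frac{\det\hat S_{-i}\,\det\hat S_{-j}}{\det\hat S\,\det\hat S_{-(i,j)}}\ \xrightarrow{\ \mathcal D\ }\ \chi^2_{r_ir_j}.$$
2. Let the CI graph have degree at most $d$, where $d\geq 1$. Let $\hat\Gamma$ minimize $\max_{i,j}\|\Gamma_{ij}-\hat S_{ii}^{-1/2}\hat S_{ij}\hat S_{jj}^{-1/2}\|$ over matrices $\Gamma\ge(1-\rho)I$ whose inverses have at most $d$ nonzero off-diagonal blocks in each row. Then
$$\max_{i\ne j}\big|\|(\hat\Gamma^{-1})_{ij}\|-\|\Omega_{ij}\|\big|=O_P\{d(\log p/n_1)^{1/2}\}.$$

Only a vanishing fraction of the data is spent on learning the scores.

To illustrate (4), let $\mathcal H_i$ have finite dimension $d_0$. Let $\kappa_i$ be a Matérn kernel generating the Sobolev space of integer order $s>d_0/2$. Suppose, uniformly in $i$, that $X^i$ has moments of all orders and that $Y^i$ has $s$ continuous derivatives of polynomial growth. A smooth cutoff at radius $\epsilon^{-\delta}$, with $\delta$ small, gives any $\beta_0<1/2$. The same cutoff and the usual Sobolev eigenvalue bound give any $\alpha_0>d_0/(2s)$. Hence (4) holds, and the smoothness required does not increase with $p$.

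## 6. Discussion

FACO contains the CI graph of a vertexwise Gaussian model, although its inverse generically has a different zero pattern. The extra edges come from Hermite polynomials of degree two and higher, and the third moments in (1) identify those polynomials exactly. The monotonicity and coordinatewise restrictions of copula graphical models are therefore unnecessary for identification and consistency. Under Assumption 3 and (4), they are also unnecessary for Gaussian-rate inference.

The latent Gaussian assumption is essential to our argument. Outside it, ACI retains its interpretation and $\Omega$ need not. We have not optimized the exponent in Corollary 2, and we do not claim that (4) is the weakest condition for oracle behavior. Numerical performance and data-driven tuning remain to be studied.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Let $R^{(k)}=\{R_{ij}^{\otimes k}\}$. This is the compression of $R\otimes R^{(k-1)}$ to $\bigoplus_i\mathfrak F_i\otimes\mathfrak F_i^{\otimes(k-1)}$. The compression of $I\otimes R^{(k-1)}$ to the same space is $I$. By induction $R^{(k)}\ge(1-\rho)I$. Lemma 1 then gives $C\ge(1-\rho)I$ and
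$$\Theta=\bigoplus_{k\geq1}\{R_{ij}^{\odot k}\}^{-1}.$$
The term $k=1$ gives $\mathrm E\subseteq\mathrm E_A$.

Let $(i,j)\notin\bar{\mathrm E}$. By Menger's theorem, the vertices split into a set $\mathrm I\ni i$, a set $\mathrm J\ni j$, and at most one further vertex $v$, with no edge between $\mathrm I$ and $\mathrm J$. By the Schur complement formula, $(R^{-1})_{\mathrm{IJ}}=0$ is equivalent to $R_{ab}=R_{av}R_{vb}$ for all $a\in\mathrm I$, $b\in\mathrm J$. The right side is read as $0$ if $v$ is absent. Tensor powers preserve these identities, so $\Theta_{ij}=0$.

Now let $i,j$ lie on a common cycle of the graph defining $\mathcal P$. Up to invertible factors, the second summand of $\Theta_{ij}$ is the $(i,j)$ block of $\{(\Psi^{-1})_{ab}^{\odot2}\}^{-1}$. This block is real analytic on the convex open set $\mathcal P$. It therefore suffices to show that it is not identically zero.

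Choose one unit vector at each vertex. Put rank-one blocks with coefficients $-x_e$ between these vectors along the cycle, and zero blocks on other edges. This reduces the question to a scalar model on the cycle.

Expand $\Psi^{-1}$ as a sum over walks, modulo monomials divisible by some $x_e^2$, and let $\pi=\prod_ex_e$. An off-diagonal entry is the sum of the products along the two arcs, so its square is $2\pi$. A diagonal entry is $1+2\pi$. Since $\pi^2=0$ in this quotient, the inverse of the entrywise square has $(i,j)$ entry $-2\pi\ne0$.

Finally, intersect the resulting open dense sets over all such pairs, and with the set where all edge blocks are nonzero. ∎

### A.2. Proof of Theorem 1

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive singular values of $R_{ij}$, with left singular functions $\xi_1,\xi_2,\ldots$. These are independent $N(0,1)$ variables. For a nonzero finitely supported multi-index $\alpha$, put
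$$H_\alpha=\prod_kH_{\alpha_k}(\xi_k),\qquad e_\alpha=H_\alpha/\sqrt{\alpha!},\qquad\sigma^\alpha=\prod_k\sigma_k^{\alpha_k},$$
where the $H_k$ are the monic Hermite polynomials. By Lemma 1, the $e_\alpha$ form a complete system of left singular functions of $C_{ij}$, with singular values $\sigma^\alpha$. In particular $s_1=\sigma_1<1$.

The Hermite product formula is
$$H_\alpha H_\beta=\sum_{\delta\le\alpha\wedge\beta}\delta!\binom\alpha\delta\binom\beta\delta H_{\alpha+\beta-2\delta}.$$
Thus $\mu_{\alpha\beta\gamma}=E(e_\alpha e_\beta e_\gamma)$ vanishes unless $\gamma=\alpha+\beta-2\delta$ for some $\delta$. In that case
$$\frac{\sigma^\alpha\sigma^\beta}{\sigma^\gamma}=\sigma^{2\delta}\ \begin{cases}=1&\text{if }\delta=0,\\ \le s_1^2&\text{if }\delta\ne0.\end{cases}\tag{A.1}$$
The indicator in (1) retains exactly the case $\delta=0$, so
$$w_{\alpha\beta\gamma}=\binom\gamma\alpha^{1/2}1\{\alpha+\beta=\gamma\}.$$
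Hence $D$ is diagonal in this basis, with
$$D_{\gamma\gamma}=\sum_{\alpha\le\gamma,\ \alpha\ne0,\gamma}\binom\gamma\alpha=2^{|\gamma|}-2.$$

Any other system $\{f_a\}$ differs from $\{e_\alpha\}$ by orthogonal transformations within the finite-dimensional singular spaces. The indicator is constant on each triple of these spaces. Therefore $w$ transforms as a tensor and $D$ as an operator. ∎

### A.3. Proof of Theorem 2

Complexify all spaces, and use one $\rho$ for both models. Call a family of compact operators $A_{ij}=A_{ji}^*$, $i\neq j$, a *system*, of size $|A|=\max_{i\ne j}\|A_{ij}\|$.

A system generates a $C^*$-algebra of compact operators. It is therefore the direct sum of a zero system and irreducible nonzero systems $\pi$, with unique finite multiplicities $n_\pi(A)$ (Arveson 1976, Section 1.4). The summands and their unitary equivalences respect the vertex spaces, because a nonzero irreducible summand is spanned by the ranges of its operators.

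For $x>0$, write $R=R_x\oplus R^x$, where $R_x$ collects the irreducible summands of size greater than $x$. Then
$$R^{\odot k}=\bigoplus_{l=0}^kR_x^{\odot(k-l)}\otimes(R^x)^{\odot l}.$$
For $k\ge2$, the terms with $l\ge1$ have size at most $\rho x$. By Lemma 1,
$$n_\pi(R)=n_\pi(C)-\sum_{k\ge2}n_\pi(R_x^{\odot k})\qquad\text{whenever }|\pi|>\rho x.$$
So $C$ and $R_x$ determine $R_{\rho x}$ up to unitary equivalence. Start from $x=\rho$, where $R_x$ is empty, and iterate. This determines every $n_\pi(R)$. Zero systems do not contribute to the off-diagonal blocks of $R^{-1}$, which proves the first assertion.

For the second, Section A.1 supplies a $4\times4$ correlation matrix $\Gamma$ whose graph is a cycle and for which $(\Gamma^{\circ2})^{-1}$ has a nonzero entry off the cycle. Here $\circ$ denotes entrywise powers. Take Gaussian random functions with
$$R=\Gamma\otimes I_{\ell^2},\qquad R'=\bigoplus_{k\ge1}\Gamma^{\circ k}\otimes I_{\ell^2}.$$
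Both operators are bounded below by the least eigenvalue of $\Gamma$. By Lemma 1, each of the two FACOs consists of countably infinitely many copies of every $\Gamma^{\circ k}$, so they are unitarily equivalent. The CI graph of $R$ is the cycle, while that of $R'$ has a chord. ∎

### A.4. Proof of Lemma 2

In Sections A.4 and A.5, $O(y)$ denotes a quantity of norm $\lesssim y$. Members of $\mathfrak V_{ij}$ have degree at most $k=\log(2/\tau)/\log(1/\rho)$. Hence $2^k\lesssim1$, and Lemma 1 gives
$$\|v\|_{2q+3}\lesssim\|v\|_2,\qquad v\in\mathfrak V_{ij}.\tag{A.2}$$
Condition (2) implies $m\le n$ and $n\epsilon\ge\ell$.

We use the following Bernstein inequality (Tropp 2015, Theorem 7.3.1; see Minsker 2017 for Hilbert spaces). Let $G$ be a centered random operator with
$$\|G\|\le U,\qquad \|EGG^*\|,\ \|EG^*G\|\le V,\qquad E\|G\|_{\rm HS}^2\le JV,$$
where $J\ge1$. For $x\ge1$, with probability at least $1-e^{-x}$, the mean of $n$ independent copies has norm at most an absolute constant times
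$$\{V(x+\log J)/n\}^{1/2}+U(x+\log J)/n.$$
For random vectors one may take $V=E\|G\|^2$ and $J=1$.

Identify $\mathfrak M_i$ with $\mathfrak L_i$, and put
$$\psi_i=(\Sigma_{ii}+\epsilon I)^{-1/2}\{\kappa_i(\cdot,X^i)-E\kappa_i(\cdot,X^i)\},\qquad L_i=\Sigma_{ii}^{1/2}(\Sigma_{ii}+\epsilon I)^{-1/2}.$$
Then
$$\|\psi_i\|^2\le4/\epsilon,\quad E\|\psi_i\|^2\le N,\quad\langle v,\psi_i\rangle=(L_iv)(X^i),\quad E(\psi_i\otimes\psi_j)=L_iC_{ij}L_j.$$
The infimum in the definition of $h$ equals $\epsilon\langle v,(\Sigma_{ii}+\epsilon I)^{-1}v\rangle=\langle v,(I-L_i^2)v\rangle$. Thus a unit $v\in\mathfrak V_{ij}$ satisfies
$$\|L_iv-v\|\le h,\qquad|\langle v,\psi_i\rangle|\le2h/\sqrt\epsilon.$$
For $l\in\{i,j\}$, Hölder's inequality and (A.2) give
$$E\{\|\psi_l\|^2\langle v,\psi_i\rangle^2\}\le2E(\|\psi_l\|^2v^2)+8h^2/\epsilon\lesssim\nu+h^2/\epsilon.$$

Let $\bar\psi_i$ be the first-sample mean of $\psi_i$, and let
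$$\Xi_{ij}=(E_n-E)(\psi_i\otimes\psi_j)-\bar\psi_i\otimes\bar\psi_j.$$
Apply Bernstein's inequality to $\psi_i$, to $\psi_i\otimes\psi_j$ with $V=J=4/\epsilon$, and to $\psi_l\langle v,\psi_i\rangle$. Take $x$ a large multiple of $\ell$, and a union bound over all pairs and over orthonormal bases of the $\mathfrak V_{ij}$. With probability at least $1-1/(2n)$, for all $i\neq j$ and $l\in\{i,j\}$,
$$\|\bar\psi_i\|\lesssim(\nu\ell/n)^{1/2},\qquad\|\Xi_{li}\|\lesssim\{\ell/(n\epsilon)\}^{1/2},\qquad\|\Xi_{li}P_{ij}\|\lesssim\eta.\tag{A.3}$$

By (2), $\|\Xi_{ii}\|\le1/2$. Put $F_i=(I+\Xi_{ii})^{-1/2}$, so that $\|(F_i-I)v\|\le\|\Xi_{ii}v\|$ for every $v$. Polar decomposition gives
$$(\Sigma_{ii}+\epsilon I)^{1/2}(\hat\Sigma_{ii}+\epsilon I)^{-1/2}=F_iO_i$$
with $O_i$ unitary. Substitution yields
$$\tilde C_{ij}=F_i(L_iC_{ij}L_j+\Xi_{ij})F_j,\qquad\hat f[u]=L_iF_iO_iu-\langle F_iO_iu,\bar\psi_i\rangle.$$

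On $\mathfrak V_{ij}$, both $F_i$ and $L_i$ differ from the identity by $O(\eta)$. Also, $C_{ij}$ maps $\mathfrak V_{ji}$ into $\mathfrak V_{ij}$. Together with (A.3), this proves parts 2 and 3.

For part 1, note that
$$\|L_i(I-P_{ij})C_{ij}L_j\|\le\tau/2,\qquad\|L_iP_{ij}C_{ij}L_j-P_{ij}C_{ij}\|\le2h.$$
By (A.3) and (2), $2h+\|\tilde C_{ij}-L_iC_{ij}L_j\|\le\tau/4$. ∎

### A.5. Proofs of Theorem 3 and Corollary 2

Fix $i\ne j$ and work on the event of Lemma 2. Transport all estimated operators by the $O_i$, and drop the vertex indices. Let $u_a=O_i\hat u_a$, let $Q$ project onto ${\rm span}\{u_a\}$, and put $A=\tilde C\tilde C^*$. Greek indices range over the Hermite basis of $\mathfrak V$. By part 1 of Lemma 2, there are at most $m$ vectors $u_a$.

*Step 1: singular vectors.* Part 2 of Lemma 2, applied in both directions, gives $Ae_\alpha=\sigma^{2\alpha}e_\alpha+O(\eta)$. We deduce
$$\|(I-P)u_a\|\lesssim\eta,\qquad|\hat s_a^2-\sigma^{2\alpha}|\,|\langle u_a,e_\alpha\rangle|\lesssim\eta,\tag{A.4}$$
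$$\|(I-Q)e_\alpha\|\lesssim\eta\quad\text{if }\sigma^\alpha\ge2\tau.\tag{A.5}$$
For the first bound, use
$$\{\hat s_a^2I-(I-P)A(I-P)\}(I-P)u_a=(I-P)APu_a=O(\eta)$$
and $\|(I-P)A(I-P)\|\le9\tau^2/16$. For the second, take the inner product of $Ae_\alpha$ with $u_a$. For (A.5), use $A\le\tau^2I$ on the range of $I-Q$.

If no singular value is retained, (A.5) and (2) give $\|C\|<2\tau$, and the theorem holds for this pair. Otherwise, part 2 of Lemma 2 and (A.4) give $|\hat s_1-s_1|\lesssim\eta$.

*Step 2: third moments.* By part 3 of Lemma 2 and (A.4), $\|\hat f_a-Pu_a\|_2\lesssim\eta$. Condition on the first sample. By Hoeffding's inequality, with probability at least $1-1/(2n)$, all the $\hat\mu_{abc}$, for all pairs, are within $O(t^3\sqrt{\ell/n})$ of their expectations.

Replacing each $\hat f_a$ by $Pu_a$ inside the clipping changes these expectations by $O(t^2\eta)$. Removing the clipping then costs $O(t^{-q})$, by (A.2). With $o_{a\alpha}=\langle u_a,e_\alpha\rangle$, we obtain
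$$\hat\mu_{abc}=\sum_{\alpha,\beta,\gamma}o_{a\alpha}o_{b\beta}o_{c\gamma}\,\mu_{\alpha\beta\gamma}+O(\zeta).\tag{A.6}$$

*Step 3: the indicator.* Put $\lambda=\rho^{-1/5}$. Call $(a,\alpha)$ *matched* if $\hat s_a/\sigma^\alpha\in[1/\lambda,\lambda]$. By (A.4), the terms of (A.6) containing an unmatched pair sum in absolute value to $O(\eta)$. By Step 1 and (2), $\hat s_1/s_1\in[1/\lambda,\lambda]$.

Consider a term with three matched pairs and $\mu_{\alpha\beta\gamma}\ne0$. The two cases of (A.1) give, respectively,
$$\hat s_a\hat s_b/\hat s_c\ge\lambda^{-3}>\lambda\rho\ge\hat s_1,\qquad\hat s_a\hat s_b/\hat s_c\le\lambda^3s_1^2\le\lambda^4\rho\,\hat s_1<\hat s_1.$$
So the sample and population indicators agree on every such term. Therefore (A.6) also holds with $\hat w,w$ in place of $\hat\mu,\mu$.

*Step 4: the projection.* Define
$$We_\gamma=\sum_{\alpha,\beta}w_{\alpha\beta\gamma}\,e_\alpha\otimes e_\beta,\qquad\hat Wu_c=\sum_{a,b}\hat w_{abc}\,u_a\otimes u_b,$$
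and extend both operators by zero. Then $\hat D=\hat W^*\hat W$, and $\|W\|^2\le2^k\lesssim1$ by Theorem 1. Step 3 says that
$$\hat W=(Q\otimes Q)WQ+O(\zeta).$$

If $\sigma^\gamma\ge2\tau$, then $We_\gamma$ involves only indices with $\sigma^\alpha,\sigma^\beta\ge2\tau$. Repeated use of (A.5) gives
$$\hat De_\gamma=(2^{|\gamma|}-2)e_\gamma+O(\zeta).$$
The number $2^{|\gamma|}-2$ is at distance at least one from the cutoff $1$. The spectral theorem and (A.5) thus give $\hat\Pi e_\gamma=\Pi_ie_\gamma+O(\zeta)$. If $P'$ projects onto the $e_\gamma$ with $\sigma^\gamma\ge2\tau$, it follows that
$$\|(\hat\Pi-\Pi_i)P'\|\lesssim\zeta.\tag{A.7}$$

Two orthogonal projections differ by at most one in norm, so
$$\|\hat\Pi\tilde C-\Pi_iC\|\le\|Q(\tilde C-C)\|+\|(\hat\Pi-\Pi_i)P'\|+\|(I-P')C\|.$$
The first term is $O(\eta)$ by (A.4) and Lemma 2. The second is $O(\zeta)$, and the third is at most $2\tau$. This proves Theorem 3.

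For Corollary 2, put $\omega=p\{2\tau+(m/\tau)^K\zeta\}$. If $\omega\le(1-\rho)/2$, the resolvent identity gives
$$\big|\|\hat\Omega_{ij}\|-\|\Omega_{ij}\|\big|\le2\omega/(1-\rho)^2.$$
In part 1, $\eta\to0$ because $h\to0$ and $\nu\le1+1/\epsilon$. Hence $\zeta\to t^{-q}$, and $\limsup\omega$ is made arbitrarily small by choosing first $\tau$ and then $t$. In part 2, take $\epsilon=n^{-1/2}$, take $t$ a small power of $n$, and take $1/\tau$ a sufficiently smaller power. ∎

### A.6. Proofs of Theorem 4 and Corollary 3

Under Assumption 3, $m$ is bounded, so all constants below are independent of $n$ and $p$. We work on the event of Theorem 3.

*Selection of the scores.* Let $Q'$ project onto the $u_a$ with $\hat s_a\ge3\tau$. By (A.4), $\|(I-P')Q'\|=O(\eta)$. By (A.7), every candidate is therefore within $O(\zeta)$ of ${\rm ran}(\Pi_iP')\subseteq\mathfrak A_i$.

Conversely, take a unit $f\in\mathfrak A_i$ and a vertex $j$ with $\|R_{ji}f\|\ge5\tau$. Let $g$ be the projection of $f$ onto the $\xi_k$ with $\sigma_k\ge4\tau$. Then $25\tau^2\le\|g\|^2+16\tau^2$, so $\|g\|\ge3\tau$. The argument for (A.5) gives $Q'g=g+O(\eta)$. By (A.7), the candidate $\hat\Pi Q'g/\|g\|$ has inner product at least $3\tau-O(\zeta)>\tau$ with $f$.

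If fewer than $r_i$ vectors have been selected, some unit $f\in\mathfrak A_i$ is orthogonal to all of them, so the selection continues. Each Gram–Schmidt step divides by a number larger than $\tau$. Hence, through the first $r_i+1$ steps, the orthonormalized vectors remain within $O(\zeta)$ of $\mathfrak A_i$. For small $\zeta$ there cannot be $r_i+1$ such vectors, so exactly $r_i$ are selected.

By part 3 of Lemma 2 and (A.4), the corresponding functions are within $O(\zeta)$ in $L_2$ of an orthonormal basis of $\mathfrak A_i$. Clipping at $4\sqrt\ell$ preserves this, because that basis is standard Gaussian.

*Orthogonality.* Condition on the first two samples. Regress $\hat Y^i$ on $Y^i$ in the population, and let $M_i$ be the inverse of the coefficient matrix. This matrix is within $O(\zeta)$ of an orthogonal matrix, and
$$M_i(\hat Y^i-E\hat Y^i)=Y^i+\Delta^i.$$
The coordinates of $\Delta^i$ are centered and orthogonal to $\mathfrak A_i$. Moreover,
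$$E\|\Delta^i\|^2=O(\zeta^2),\qquad\|\Delta^i\|=O(\sqrt\ell+\|Y^i\|).$$
For every $j$, including $j=i$, the coordinates of $E(Y^j\mid X^i)$ belong to $\mathfrak A_i$. Consequently
$$E\{\Delta^i(Y^j)^{\mathsf T}\}=0,\qquad E\{\Delta^i(\Delta^j)^{\mathsf T}\}=O(\zeta^2).\tag{A.8}$$
This is the vector form of the orthogonality behind the efficiency of normal scores in the bivariate Gaussian copula (Klaassen and Wellner 1997).

*Concentration.* With probability tending to one, all coordinates of all $Y^i$ in the third sample are at most $4\sqrt\ell$ in absolute value. Truncate each product in (A.8) to the event that this bound holds for $Y^i$ and $Y^j$. This changes its expectation by $O(\ell/n_1)$.

The truncated products are $O(\ell)$ and have second moments $O(\ell\zeta^2)$. By Bernstein's inequality and a union bound, their sample means differ from their expectations, uniformly, by
$$O_P(\zeta\ell/\sqrt{n_1}+\ell^2/n_1)=O_P(\zeta^2+\ell^2/n_1).$$
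The same argument shows that the sample means of $Y^i$ and $\Delta^i$ are uniformly $O_P(\ell/\sqrt{n_1})$. Centering therefore contributes $O_P(\ell^2/n_1)$. With (A.8), this proves (3).

*Corollary 3.* For large $q$, the choice of $x$ gives $\eta=O(n^{-1/4-c})$, with $c>0$ not depending on $q$. Take $y<c/3$, and then $q$ so large that $qy>1/4$. Then $\zeta^2+\ell^2/n_1=o(n_1^{-1/2})$.

The statistic in part 1 is invariant under the $M_i$. It equals $-n_1\log\det(I-\hat H\hat H^{\mathsf T})$, where $\hat H$ is the standardized partial covariance matrix of blocks $i$ and $j$, computed from $\{M_a\hat S_{ab}M_b^{\mathsf T}\}$. This is a smooth function of the covariance matrix. By (3), $\hat H$ differs by $o_P(n_1^{-1/2})$ from its counterpart based on $S$, which is $O_P(n_1^{-1/2})$ under CI. The statistic thus differs by $o_P(1)$ from the Gaussian likelihood ratio statistic, and Wilks' theorem applies.

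For part 2, let $\Gamma$ be the covariance matrix of $(Y^1,\ldots,Y^p)$. By (3) and Gaussian concentration, the standardized blocks of $\hat S$ are uniformly within $O_P\{(\log p/n_1)^{1/2}\}$ of those of $\Gamma$, after a rotation at each vertex. The rotated $\Gamma$ is feasible, so the same bound holds for $\max_{a,b}\|\hat\Gamma_{ab}-\Gamma_{ab}\|$. Now
$$\hat\Gamma^{-1}-\Gamma^{-1}=\hat\Gamma^{-1}(\Gamma-\hat\Gamma)\Gamma^{-1},$$
and each inverse has at most $d+1$ nonzero blocks per row. Hence every block of this difference has norm at most
$$(d+1)(1-\rho)^{-2}\max_{a,b}\|\hat\Gamma_{ab}-\Gamma_{ab}\|.$$
Since $\|(\Gamma^{-1})_{ij}\|=\|\Omega_{ij}\|$ for $i\ne j$, the result follows. ∎

## References

Arveson, W. (1976), *An Invitation to C\*-Algebras*, New York: Springer.

Diaconis, P., Pang, C. Y. A., and Ram, A. (2014), "Hopf Algebras and Markov Chains: Two Examples and a Theory," *Journal of Algebraic Combinatorics*, 39, 527–585.

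Han, Z., Matthes, S., and Shen, H. (2025), "Provable Affine Identifiability of Nonlinear CCA Under Latent Distributional Priors," arXiv:2510.04758.

——— (2026), "Provable Subspace Identification of Nonlinear Multi-View CCA," arXiv:2602.23785.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge: Cambridge University Press.

Kim, K., and Li, B. (2026), "Learning Functional Graphs With Nonlinear Sufficient Dimension Reduction," arXiv:2601.15696.

Klaassen, C. A. J., and Wellner, J. A. (1997), "Efficient Estimation in the Bivariate Normal Copula Model: Normal Margins Are Least Favourable," *Bernoulli*, 3, 55–77.

Lancaster, H. O. (1957), "Some Properties of the Bivariate Normal Distribution Considered in the Form of a Contingency Table," *Biometrika*, 44, 289–292.

Li, B., Chun, H., and Zhao, H. (2014), "On an Additive Semigraphoid Model for Statistical Networks With Application to Pathway Analysis," *Journal of the American Statistical Association*, 109, 1188–1204.

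Li, B., and Solea, E. (2018), "A Nonparametric Graphical Model for Functional Data With Application to Brain Networks Based on fMRI," *Journal of the American Statistical Association*, 113, 1637–1655.

Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. (2012), "High-Dimensional Semiparametric Gaussian Copula Graphical Models," *The Annals of Statistics*, 40, 2293–2326.

Loh, P.-L., and Wainwright, M. J. (2013), "Structure Estimation for Discrete Graphical Models: Generalized Covariance Matrices and Their Inverses," *The Annals of Statistics*, 41, 3022–3049.

Minsker, S. (2017), "On Some Extensions of Bernstein's Inequality for Self-Adjoint Operators," *Statistics & Probability Letters*, 127, 111–119.

Morioka, H., and Hyvärinen, A. (2024), "Causal Representation Learning Made Identifiable by Grouping of Observational Variables," in *International Conference on Machine Learning*.

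Qiao, X., Guo, S., and James, G. M. (2019), "Functional Graphical Models," *Journal of the American Statistical Association*, 114, 211–222.

Solea, E., and Li, B. (2022), "Copula Gaussian Graphical Models for Functional Data," *Journal of the American Statistical Association*, 117, 781–793.

Sprekeler, H., Zito, T., and Wiskott, L. (2014), "An Extension of Slow Feature Analysis for Nonlinear Blind Source Separation," *Journal of Machine Learning Research*, 15, 921–947.

Tropp, J. A. (2015), "An Introduction to Matrix Concentration Inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.

Wynne, G., and Duncan, A. B. (2022), "A Kernel Two-Sample Test for Functional Data," *Journal of Machine Learning Research*, 23(73), 1–51.

Xue, L., and Zou, H. (2012), "Regularized Rank-Based Estimation of High-Dimensional Nonparanormal Graphical Models," *The Annals of Statistics*, 40, 2541–2571.

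Zhang, Q., Li, B., and Xue, L. (2024), "A Copula Graphical Model for Multi-Attribute Data Using Optimal Transport," arXiv preprint.

Zhang, S., Moscovich, A., and Singer, A. (2021), "Product Manifold Learning," in *International Conference on Artificial Intelligence and Statistics*.
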